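# Urgency-aware Optimal Routing on General Networks through Class-dependent Karma Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On two parallel arcs, an artificial currency can steer selfish commuters to the system optimum with prices that ignore how their urgency is distributed. Is the same possible on an arbitrary network? We study this question for the continuum of receding-horizon agents introduced by Salazar, Paccagnan, Agazzi and Heemels. We let the operator split the travelers into finitely many classes, give each class its own static price list, and close routes that the optimum does not use. For every network with continuous, strictly increasing arc discomforts, we give closed-form lists under which the daily equilibrium arc flows converge to the optimum, for all urgency densities with finite mean and all feasible initial endowments. Two conditions are required, and neither can simply be dropped: agents make no weakly dominated payments, and they either stay home with positive probability or receive a uniformly random initial bonus. Classes are unavoidable. On parallel arcs with $L$ distinct discomfort levels in use at the optimum, and with closures allowed, the least number of lists that works for all class-wise urgency and Karma distributions is $\lceil L/2\rceil$. On three arcs, there may be no single list that works for all Karma distributions even when the urgency density is known.

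## I. Introduction

Travelers who minimize their own delay generally use a road network inefficiently. Monetary tolls can correct this, but they allocate the fast routes partly by income. A currency that is earned and spent only by traveling, commonly called *Karma* [2], avoids this effect: an agent accepts a slow route when she can spare the time, and spends the proceeds when she cannot.

Salazar, Paccagnan, Agazzi and Heemels [1] showed that static Karma prices can make the daily equilibrium converge to the system optimum, without any information on the agents' urgency. Their Theorem V.1 concerns two parallel arcs, the first of which is faster at every flow. It also requires commensurate prices, a bound on their ratio, and a positive probability of staying home. They conjectured that the discomfort curves may be allowed to cross, and left open both larger networks and the case in which everybody travels daily. This paper addresses all three questions.

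*Related work:* Karma mechanisms based on bidding are studied in [2], [3]. For posted prices and the decision model of [1], the closest work is that of Pedroso, Heemels and Salazar [4] on $n$ parallel arcs. They compute the best response and obtain near-optimal prices numerically from a known urgency distribution. Existence, uniqueness and convergence of the equilibrium are assumed there [4, Assumptions II.1 and II.2]. In [5], prices for two and three arcs are learned from data and tested in simulation. Convergence is proved in [6] for two resources and weighted agents, with prices that depend on the weight. Closed-form tolls for congestion games are designed in [7] for a different model, in which boundedly rational agents revise their policies in continuous time. We know of no convergence proof for the model of [1] beyond two arcs.

Several of our ingredients are borrowed. Directing only the flow on non-shortest routes is an idea from Stackelberg routing [8]. Equalizing average travel times across days is studied for compliant vehicles in [9], and our version uses the two-point decomposition from Skorokhod's embedding [10]. The proofs use the Beckmann potential [11], monotone coupling [12], the binomial estimate familiar from averaged iterations [13], and dithering [14].

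*Statement of contributions:* First, for any network and any target flow we construct class-dependent prices in closed form. One construction leaves every route used by the optimum open to all agents who share its endpoints. Another gives those agents equal long-run discomfort. Second, we prove global convergence under the two conditions stated in the abstract (Theorem V.2). Discomforts may cross and prices may be incommensurate. If agents sometimes stay home and initial Karma has finite mean, the tolled volumes converge at rate $O(t^{-1/2})$, uniformly over urgency densities. In particular, the conjecture of [1] is true when weakly dominated payments are excluded, and we show that it is false otherwise. Third, we determine how many price lists a distribution-free scheme needs on parallel arcs, and show that a single list can fail on three arcs even for a known urgency density.

*Organization:* Section II states the model and Section III constructs the prices. Section IV describes best responses and daily equilibria. Section V contains the convergence theorem, Section VI the impossibility results and examples, and Section VII our conclusions. Proofs are in the appendices.

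## II. Problem Formulation

This section extends the model of [1] to general networks and to several price lists. The agents' decision rule is unchanged.

### A. Central Operator's Problem

Consider a finite digraph with origin-destination pairs $w$. Pair $w$ has a set $\mathcal R_w$ of routes (simple paths) and a population of mass $m_w>0$, with $\sum_w m_w=1$. On each day $t=0,1,\dots$ an agent travels with probability $P_{\rm go}=1-P_{\rm home}>0$. Route flows thus lie in
$$\mathcal X=\Big\{x\ge0:\ \sum_{j\in\mathcal R_w}x_j=P_{\rm go}m_w\ \ \forall w\Big\}.$$
Arc $e$ carries the flow $f_e=\sum_{j\ni e}x_j$, and route $j$ has discomfort $d_j(x)=\sum_{e\in j}\ell_e(f_e)$. Each $\ell_e:[0,1]\to\mathbb R_+$ is continuous and strictly increasing.

**Problem 1 (Central Operator's Problem).** Induce the arc flows $f^\star$ of a minimizer $x^\star\in\mathcal X$ of the societal cost.

The societal cost plays no further role, so $x^\star$ may be any point of $\mathcal X$. We write $d^\star=d(x^\star)$.

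A *scheme* splits the population of each pair into finitely many classes $g$ of mass $m_g>0$. Each class has a static price list $p$, with one entry in $\mathbb R\cup\{+\infty\}$ per route and at least one non-positive entry. Routes with infinite price are *closed* to the class and are omitted from its decision problem. Taking route $j$ changes an agent's Karma from $k$ to $k-p_j$.

### B. Individual Agent's Problem

An agent of class $g$ has a reference level $k_{\rm ref}\ge0$ and an integer planning horizon $T\ge1$. Each day she draws a sensitivity $s$ from a density $\rho_g$ on $\mathbb R_+$ with finite mean $\bar s$.

**Problem 2 (Individual Agent's Problem [1]).** Given $x$, a traveling agent selects the unit vector $y$ of today's route and a probability vector $\bar y$ of future routes that solve
$$\min_{y,\bar y}\ s\,d(x)^\top y+T\bar s\,d(x)^\top\bar y\quad\text{s.t.}\quad k-p^\top y-Tp^\top\bar y\ge k_{\rm ref},\quad p^\top y\le k.$$

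This problem is feasible if and only if $k\ge k_{\rm inf}=\max\{0,\,k_{\rm ref}+(T+1)\min_jp_j\}$, and every feasible choice preserves this inequality.

### C. Continuum of Agents and Wardrop Equilibrium

A *population* specifies, for each class, a density $\rho_g$ and a probability law $\eta_g$ of $(k(0),k_{\rm ref})$ with $k(0)\ge k_{\rm inf}$. We describe a class by a random representative agent. Her initial state, daily travel indicators and daily sensitivities are mutually independent. Her choice $y(t)$, which is zero if she stays home, may depend on her history up to day $t$ and on independent private randomization.

**Definition II.1 (Equilibrium Sequence).** The choices form an equilibrium sequence if, on every day $t$, each traveler almost surely solves Problem 2 at the flow $x(t)=\sum_gm_g\mathbb E_g[y(t)]$. We then call $x(t)$ a Wardrop equilibrium (WE).

**Problem 3 (Pricing Problem).** Find a scheme under which the equilibrium arc flows satisfy $f(t)\to f^\star$.

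### D. Discussion

With parallel arcs and one class, this is the setting of [1], [4]. Classes need not reflect any attribute of the agents and can be drawn once by lottery. The operator observes no sensitivities and never updates a price. The laws $\eta_g$ need not have densities or moments.

## III. Network Pricing Problem

We use lists with at most two finite price levels. Class $g$ has a non-empty set $S_g$ of *rewarded* routes and a disjoint set $F_g$ of *tolled* routes, and all other routes are closed. If $F_g\neq\emptyset$, the class is *priced*: for some $\alpha_g\in(0,1)$,
$$p_j=1-\alpha_g\quad(j\in F_g),\qquad p_j=-\alpha_g\quad(j\in S_g).\tag{1}$$
That toll and reward sum to one is a choice of unit. If $F_g=\emptyset$, the class is *unpriced*: we set $\alpha_g=0$, and its open routes are free.

Let $d^F_g(x)$ and $d^S_g(x)$ be the least discomforts in $F_g$ and $S_g$. For a priced class, the advantage of paying is
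$$\Delta_g(x)=d^S_g(x)-d^F_g(x),\qquad\Delta_g^\star=\Delta_g(x^\star).$$

**Definition III.1 (Supporting Scheme).** A scheme of this form *supports* $x^\star$ if $\Delta^\star_g>0$ for every priced class and
$$x^\star=\sum_gP_{\rm go}m_g\big(\alpha_g\mu_g+(1-\alpha_g)\nu_g\big),\tag{2}$$
where $\mu_g$ and $\nu_g$ are probability vectors on the minimizers of $d^\star$ in $F_g$ and $S_g$, respectively. The term $\alpha_g\mu_g$ is absent for unpriced classes.

On two arcs with $x^\star>0$ and $d_1^\star<d_2^\star$, the single class with $F=\{1\}$, $S=\{2\}$ and $\alpha=x_1^\star/P_{\rm go}$ supports $x^\star$. These are the prices of [1].

For a general network we treat each pair $w$ separately. Let $U$ be the set of its routes with $x^\star_j>0$, let $Q\subseteq U$ contain those of least discomfort $d^\star_j$, and write $x^\star(A)=\sum_{j\in A}x_j^\star$.

*Free-choice scheme.* Close the unused routes that are strictly faster at $x^\star$ than those of $Q$, and leave all others open. If $Q=U$, use one unpriced class. Otherwise create one class for each $j\in U\setminus Q$. This class is rewarded on $j$, is tolled on every other open route, and has
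$$\alpha_g=\frac{x^\star(Q)}{x^\star(U)},\qquad m_g=m_w\frac{x_j^\star}{x^\star(U\setminus Q)}.\tag{3}$$
Thus all agents of the pair face the same routes, toll and reward. They differ only in which route earns the reward.

*Equitable scheme.* Let $\bar d_w=\sum_{j\in U}x_j^\star d_j^\star/x^\star(U)$, let $\phi_j=\bar d_w-d_j^\star$, and let $Z=\sum_{j\in U}x_j^\star\phi_j^+$. For all $i,j\in U$ with $\phi_i>0>\phi_j$, create a class with $F_g=\{i\}$, $S_g=\{j\}$ and
$$\alpha_g=\frac{|\phi_j|}{\phi_i+|\phi_j|},\qquad P_{\rm go}m_g=\frac{x_i^\star x_j^\star(\phi_i+|\phi_j|)}{Z}.\tag{4}$$
The used routes with $\phi_j=0$, if any, form one unpriced class whose traveling mass is their total flow.

**Lemma III.2 (Closed-form Prices).** *For every $x^\star\in\mathcal X$, both schemes support $x^\star$.*

Appendix A verifies this. Neither scheme depends on $\rho_g$, $\eta_g$ or $T$.

## IV. Best Response Strategy

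Fix a priced class and drop its index. Following [1], set
$$k_{\rm poor}=\max\{1-\alpha,\ k_{\rm ref}+1-(T+1)\alpha\},\qquad k_{\rm wealthy}=k_{\rm ref}+(T+1)(1-\alpha),$$
and define the non-increasing threshold
$$\sigma(k)=\begin{cases}+\infty&\text{if }k<k_{\rm poor},\\ \bar s\min\{1,(k_{\rm wealthy}-k)^+\}&\text{if }k\ge k_{\rm poor}.\end{cases}\tag{5}$$
A traveler *pays* if she takes a tolled route, and she is *willing* if $s>\sigma(k)$. We disregard the null events $s=0$ and $s=\sigma(k)$.

**Lemma IV.1 (Best Response Strategy).** *A traveler takes a least-discomfort route of $F$ or a least-discomfort route of $S$. If $\Delta(x)>0$, she pays exactly when she is willing. If $\Delta(x)<0$, she does not pay. If $\Delta(x)=0$, she is indifferent, but can pay only if $k\ge k_{\rm poor}$.*

This is essentially [1, Theorem IV.1]. Appendix B gives a short proof that needs no bound on the price ratio.

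### A. Wardrop Equilibrium

For an unwilling agent, paying is infeasible or strictly worse whenever $\Delta\ne0$, and it gains nothing when $\Delta=0$. It is therefore a weakly dominated decision, which we exclude.

**Definition IV.2 (Admissibility).** An equilibrium sequence is *admissible* if only willing agents pay.

Admissibility matters only on days with $\Delta_g=0$. Even on such days it does not prescribe which willing agents pay.

For a priced class, let $u_g(t)$ and $v_g(t)$ be the masses of willing and of paying travelers, and let $v_g^\star=P_{\rm go}m_g\alpha_g$. In an admissible sequence,
$$0\le v_g\le u_g,\qquad v_g=u_g\ \text{ if }\Delta_g(x)>0,\qquad v_g=0\ \text{ if }\Delta_g(x)<0.\tag{6}$$

**Lemma IV.3 (Existence and Uniqueness).** *Under a supporting scheme, every population has an admissible equilibrium sequence. On each day, the current laws of $(k,k_{\rm ref})$ determine the admissible equilibrium arc flows uniquely.*

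The proof is in Appendix B.

## V. Mesoscopic Average Behavior

Call day $t$ *regular* if $\Delta_g(x(t))>0$ for all priced classes, and *irregular* otherwise. On a regular day, Karma follows the *free chain*
$$k^+=\begin{cases}k&\text{if the agent stays home},\\ k+\alpha-\mathbf 1\{s>\sigma(k)\}&\text{if she travels},\end{cases}\tag{7}$$
which does not involve the flows. For irrational $\alpha$ this chain visits infinitely many states, so the Perron–Frobenius argument of [1] does not apply.

We say that the initial Karma is *dithered* if $k(0)=k_0+\xi$, where $k_0\ge k_{\rm inf}$ and $\xi$ is uniform on $[0,1)$ and independent of $(k_0,k_{\rm ref})$. The operator can arrange this with a single random bonus.

**Lemma V.1 (Free Chain).** *Let $k(t)$ follow (7), and let $\pi(t)=\mathbb P\big(s(t)>\sigma(k(t))\big)$.*

*(a) If $P_{\rm home}>0$, then for $t\ge1$,*
$$|\pi(t)-\alpha|\le\mathbb E\min\left\{1,\ \frac{(k(0)-k_{\rm ref})^++T+2}{\sqrt{P_{\rm go}P_{\rm home}\,t}}\right\}.\tag{8}$$
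*In particular, $\pi(t)\to\alpha$.*

*(b) If the initial Karma is dithered, then $\pi(t)\to\alpha$, also for $P_{\rm home}=0$.*

*(c) If $P_{\rm home}>0$, then for each fixed $(k(0),k_{\rm ref})$ the law of $k(t)$ converges weakly. The limit does not depend on $k(0)$ if $\alpha$ is irrational. It depends on $k(0)$ only modulo $1/b$ if $\alpha$ is rational with reduced denominator $b$.*

The proof is in Appendix C. The remaining difficulty is that classes interact on irregular days, and Karma saved on one such day can cause another later. We compare each agent with a shadow copy that always follows (7). The agent is never poorer than her shadow, and her surplus, weighted by $\Delta_g^\star$, serves as a Lyapunov function for the whole network.

**Theorem V.2 (Global Convergence on General Networks).** *Consider a scheme that supports $x^\star$, any population, and any admissible equilibrium sequence. Assume that $P_{\rm home}>0$, or that the initial Karma of every priced class is dithered.*

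*(i) Only finitely many days are irregular, and $v(t)\to v^\star$ and $f(t)\to f^\star$.*

*(ii) If $P_{\rm home}>0$ and $\mathbb E_g(k(0)-k_{\rm ref})^+\le K$ for all priced classes, then*
$$\|v(t)-v^\star\|_1\le C/\sqrt t\qquad(t\ge1).$$
*The constant $C$ depends only on the network and its discomfort functions, $x^\star$, the scheme, $T$, $P_{\rm go}$ and $K$. A bound of the same kind holds for $\|f(t)-f^\star\|_1$ if $\ell_e$ has a positive derivative at $f_e^\star$ for every arc $e$ of an open route.*

*(iii) If $P_{\rm home}>0$, then the law of $(k(t),k_{\rm ref})$ in each priced class converges weakly, to the same limit as the free chain started from $\eta_g$. Laws that are stationary for the free chain are Lyapunov stable in total variation.*

The proof is in Appendix D. In the setting of [1, Theorem V.1], every day is regular and every equilibrium is admissible, so that result is recovered from (i) and (iii). For two arcs whose discomforts cross, Theorem V.2 proves the conjecture of [1, Section IV-A] for admissible equilibria, with the original prices.

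**Corollary V.3 (Individual Outcomes).** *Under the hypotheses of Theorem V.2, almost every agent of a priced class pays on a long-run fraction $\alpha_g$ of her trips. Under the equitable scheme, almost every agent of pair $w$ has long-run discomfort $\bar d_w$ per trip.*

Indeed, after the last irregular day each agent's Karma is bounded, which forces the fraction $\alpha_g$. Moreover, $d(x(t))\to d^\star$, and (4) gives $\alpha_gd_i^\star+(1-\alpha_g)d_j^\star=\bar d_w$.

The allocation also responds to urgency. On a regular day, compare a traveler's expected perceived discomfort with that of an urgency-blind assignment of the same class flows. The former is smaller by
$$\Delta_g(x(t))\,\mathbb E_g\big[(s-\bar s)\mathbf 1\{s>\sigma(k)\}\big]\ge0.$$
The gain is positive whenever a positive mass of the class holds Karma in $[k_{\rm poor},k_{\rm wealthy}-1]$.

## VI. Impossibility Results and Examples

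This section shows why Theorem V.2 needs classes, admissibility, and either days at home or dithering.

### A. The Number of Price Lists

Here schemes may use arbitrary lists, not only those of the form (1). A scheme is *distribution-free* if, for every population $(\rho_g,\eta_g)_g$, at least one equilibrium sequence has $f(t)\to f^\star$. Different classes may have different densities in this definition.

**Theorem VI.1 (Least Number of Classes).** *Consider parallel arcs with $P_{\rm home}>0$, and let $L$ be the number of distinct values of $d_j^\star$ among the arcs with $x_j^\star>0$. The least number of classes in a distribution-free scheme is $\lceil L/2\rceil$. In particular, a single distribution-free list exists if and only if $L\le2$.*

The proof is in Appendix E. Knowing the density does not always rescue a single list.

**Theorem VI.2 (Three Arcs with Known Density).** *Let $T\ge3$, and let $\rho$ have mean $1$, vanish below $1/2$, and satisfy $\mathbb P(s>2)>0$. Consider three parallel arcs with*
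$$x^\star=P_{\rm go}\Big(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon\Big),\qquad d^\star=(1,2,3).$$
*If $\varepsilon>0$ is small enough in terms of $\rho$, $T$ and $P_{\rm go}$, then for every single price list there is a law $\eta$ of $(k(0),k_{\rm ref})$ under which no equilibrium sequence converges to $x^\star$.*

The proof is in Appendix F.

### B. The Hypotheses of the Convergence Theorem

For the first two examples, take two arcs with $\ell_1(z)=z$, $\ell_2(z)=z+P_{\rm go}/2$ and $\alpha=1/2$. The discomforts cross at $\bar x_1=3P_{\rm go}/4$. Count Karma in halves, so that the prices are $(1,-1)$. Let $T=1$ and $k_{\rm ref}=1$, and let $s$ be uniform on $[0,2]$. At Karma $0,1,2,3$, a traveler is willing with probability $0,\frac12,\frac34,1$. The stationary law of the free chain on these levels is $(3,6,4,1)/14$.

*Dominated payments.* Let $P_{\rm home}>0$ and start from integer Karma. Along an admissible sequence, the fraction of agents who can afford arc 1 tends to $11/14$. Once it exceeds $3/4$, the flow $\bar x$ is also a WE, because at $\bar x$ all these agents are indifferent. Select $\bar x$ for one day, return to admissible equilibria, and repeat. The resulting sequence equals $\bar x\ne x^\star$ infinitely often. Hence the conjecture of [1] fails if every WE is allowed.

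*Daily travel without dithering.* Let $P_{\rm home}=0$ and start from the law $(3,0,4,0)/7$. The law then alternates between this one and $(0,6,0,1)/7$. The admissible flow $x_1(t)$ alternates between $3/7$ and $4/7$ forever.

*The exponent in (8).* In the units of (1), take $P_{\rm go}=1/2$, $\alpha=1/m$ and $k(0)=k_{\rm ref}=0$. An agent can first pay after $m-1$ trips. At $t=2(m-1)$ we therefore have
$$\pi(t)-\alpha\ge\mathbb P(s>\bar s)\binom{t}{t/2}2^{-t}-\frac1m\ge\frac{\mathbb P(s>\bar s)}{\sqrt{2t}}-\frac2{t+2}.$$
So no bound that is uniform in $\alpha$ can decay faster than $t^{-1/2}$.

## VII. Conclusion

Static, distribution-free Karma prices can enforce any target arc flow on a general network, provided that they may differ between classes. Convergence holds along every admissible equilibrium sequence if agents sometimes stay home or their initial Karma is dithered. On parallel arcs, a single list is distribution-free only when the optimum uses at most two discomfort levels.

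Our results concern a continuum of agents, and finite populations remain to be analyzed. It also remains open whether a single list can work when it is tailored to both the urgency density and the law of the reference levels.

## Appendix A: Proof of Lemma III.2

In the free-choice scheme, the case $Q=U$ is immediate. Otherwise, the class rewarded on $j$ has $Q$ among the minimizers of $d^\star$ in $F_g$, and $\Delta_g^\star>0$ because $j\notin Q$. By (3), its rewarded flow is $P_{\rm go}m_g(1-\alpha_g)=x_j^\star$. The tolled flows of the pair sum to $x^\star(Q)$. Taking every $\mu_g$ proportional to $x^\star$ on $Q$ gives (2).

In the equitable scheme, $\Delta_g^\star=\phi_i+|\phi_j|>0$. Since $\sum_{j\in U}x_j^\star\phi_j=0$, we also have $Z=\sum_{\phi_j<0}x_j^\star|\phi_j|$. By (4), a route $i$ with $\phi_i>0$ receives the flow $\sum_{\phi_j<0}x_i^\star x_j^\star|\phi_j|/Z=x_i^\star$. Symmetrically, a route $j$ with $\phi_j<0$ receives $x_j^\star$. This proves (2), and shows that the class masses sum to $m_w$. ∎

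## Appendix B: Proofs of Lemmas IV.1 and IV.3

*Lemma IV.1.* Among routes of equal price, only those of least discomfort can be optimal. Let $a\in\{0,1\}$ indicate payment today, let $\bar a\in[0,T]$ be the planned number of future payments, and put $z=k-k_{\rm ref}+(T+1)\alpha$. Problem 2 becomes
$$\max\ \Delta\cdot(sa+\bar s\bar a)\quad\text{s.t.}\quad a+\bar a\le z,\quad a-\alpha\le k.$$
The choice $a=1$ is feasible exactly when $k\ge k_{\rm poor}$. The cases $\Delta\le0$ follow at once. If $\Delta>0$, then $\bar a=\min\{T,z-a\}$. A feasible payment is then strictly better exactly when
$$s>\bar s\big(\min\{T,z\}-\min\{T,z-1\}\big)=\bar s\min\{1,(T+1-z)^+\}.$$
Since $T+1-z=k_{\rm wealthy}-k$, this is the threshold (5). ∎

*Lemma IV.3.* The current laws determine $u_g$. Let $\mathcal X_g$ be the polytope of non-negative flows $x^g$ on $F_g\cup S_g$ with total $P_{\rm go}m_g$ and, for a priced class, at most $u_g$ on $F_g$. Put $x=\sum_gx^g$.

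A class flow satisfies (6) and uses only least-discomfort routes of $F_g$ and $S_g$ exactly when it minimizes the linear function $z\mapsto d(x)^\top z$ over $\mathcal X_g$. Together, these are the optimality conditions for minimizing the convex potential $\sum_e\int_0^{f_e}\ell_e(z)\,\mathrm dz$ over $\prod_g\mathcal X_g$. A minimizer exists by compactness. Its arc flows are unique because the potential is strictly convex in $f$.

To realize a minimizer, let each willing traveler pay with probability $v_g/u_g$ whenever $u_g>0$. Within $F_g$ and $S_g$, let her choose routes in proportion to $x^g$. Induction on $t$ gives an admissible sequence. ∎

## Appendix C: Proof of Lemma V.1

*(a)* Condition on $(k(0),k_{\rm ref})$. A traveler with $k\ge k_{\rm wealthy}$ pays. The chain therefore stays in
$$\big[k_{\rm ref}-(T+1)\alpha,\ \max\{k(0),k_{\rm wealthy}+\alpha\}\big],$$
an interval of length at most $R=(k(0)-k_{\rm ref})^++T+2$.

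Let $\kappa_m$ be the expected Karma after $m$ trips, and let $a_m$ be the probability of paying on trip $m+1$. Then $a_m-\alpha=\kappa_m-\kappa_{m+1}$. The number $N_t$ of trips before day $t$ is binomial with parameters $t$ and $P_{\rm go}$. Denote its probabilities by $\beta_t(m)$. Summation by parts gives
$$\pi(t)-\alpha=\sum_m\beta_t(m)(\kappa_m-\kappa_{m+1})=\sum_m\big(\beta_t(m)-\beta_t(m-1)\big)\kappa_m.$$
The coefficients in the last sum add up to zero. By unimodality, their positive parts add up to $\max_m\beta_t(m)$. Hence $|\pi(t)-\alpha|\le R\max_m\beta_t(m)$.

Put $\vartheta=P_{\rm go}P_{\rm home}$. By Fourier inversion,
$$\beta_t(m)\le\int_{-1/2}^{1/2}\big(1-4\vartheta\sin^2(\pi\theta)\big)^{t/2}\mathrm d\theta\le\int_{\mathbb R}e^{-8\vartheta t\theta^2}\mathrm d\theta\le\frac1{\sqrt{\vartheta t}}.$$
Averaging over the initial state proves (8), and dominated convergence gives $\pi(t)\to\alpha$.

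*(b)* Condition on $(k_0,k_{\rm ref})$, so that $k(0)$ is uniform on $[k_0,k_0+1)$. Define $a_m$ for this initial law. Let $k'$ be the Karma after the first trip, and let $k''$ be the point of $[k_0,k_0+1)$ congruent to $k'$ modulo 1. Since $k'\equiv k(0)+\alpha$, the variable $k''$ has the same law as $k(0)$. Moreover, $|k'-k''|\in\{0,1\}$.

Run two copies of the chain trip by trip, from $k'$ and $k''$, with common fresh sensitivities. Their payment probabilities are $(a_{m+1})_m$ and $(a_m)_m$. Because $\sigma$ is non-increasing, their decisions can differ only if the richer copy pays and the poorer one does not. After that the copies coincide. They thus differ at most once, so $\sum_m|a_{m+1}-a_m|\le1$ and $a_m$ converges.

The partial sums of $a_m-\alpha$ are bounded as in (a), so the limit is $\alpha$. Finally, $\pi(t)=\mathbb E\,a_{N_t}\to\alpha$, and we remove the conditioning by dominated convergence.

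*(c)* Fix $k_{\rm ref}$ and an interval $I=[k_{\rm inf},M]$ containing $k(0)$, with $M\ge k_{\rm wealthy}+1$. This interval is invariant. A traveler with $s>\bar s$ pays exactly when $k\ge k_{\rm poor}$. Hence there is $N_0$ such that $N_0$ consecutive days of travel with $s>\bar s$ move every point of $I$ into the unit interval
$$B=[k_{\rm poor}-1+\alpha,\ k_{\rm poor}+\alpha).$$
Such a run has positive probability. Two copies with common randomness that start congruent modulo 1 remain congruent, so they coincide after the first such run.

Let $h$ be continuous on $I$ and set $h_N(k)=\mathbb E[h(k(N))\mid k(0)=k]$. Let $\varphi_N$ be the 1-periodic function that agrees with $h_N$ on $B$. The coupling shows that $\epsilon_N=\sup_I|h_N-\varphi_N|\to0$. Since $k(t)\equiv k(0)+\alpha N_t$ modulo 1,
$$\big|\mathbb E\,h(k(t+N))-\mathbb E\,\varphi_N(k(0)+\alpha N_t)\big|\le\epsilon_N.\tag{9}$$
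The function $k\mapsto\mathbb P(s>\sigma(k))$ is continuous except at $k_{\rm poor}$. By induction on $N$, the function $h_N$ has finitely many discontinuities, and so does $\varphi_N$ in each period.

The $l$-th Fourier coefficient of $\alpha N_t$ modulo 1 is $(P_{\rm home}+P_{\rm go}e^{2\pi\mathrm il\alpha})^t$. It tends to 1 if $l\alpha\in\mathbb Z$, and to 0 otherwise. Thus $\alpha N_t$ becomes uniform on the circle if $\alpha$ is irrational, and uniform on the multiples of $1/b$ if $\alpha$ has denominator $b$. The second expectation in (9) therefore tends to the average of $\varphi_N$ over the circle or over $k(0)+\frac1b\mathbb Z$, respectively.

Letting $N\to\infty$ shows that $\mathbb E\,h(k(t))$ converges, with the stated dependence on $k(0)$. As $I$ is compact and $M$ may be arbitrarily large, the claim follows. ∎

## Appendix D: Proof of Theorem V.2

Sums involving $v_g$ run over the priced classes. Define
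$$G(x)=(d(x)-d^\star)^\top(x-x^\star)=\sum_e\big(\ell_e(f_e)-\ell_e(f_e^\star)\big)(f_e-f_e^\star)\ge0,$$
and let $\Lambda$ bound $|\Delta_g(x)-\Delta^\star_g|$ over all priced classes and all $x\in\mathcal X$. If $G(x)=0$, then $d(x)=d^\star$, so every $\Delta_g(x)$ is positive. By compactness there is $\gamma>0$, independent of the population, such that
$$G(x(t))\ge\gamma\quad\text{on every irregular day}.\tag{10}$$

*Step 1: an equilibrium inequality.* Let $x=x(t)$. Each class uses least-discomfort routes of $F_g$ and $S_g$, so
$$d(x)^\top x=\sum_{\text{all }g}P_{\rm go}m_gd^S_g(x)-\sum_gv_g\Delta_g(x).$$
By (2),
$$d(x)^\top x^\star\ge\sum_{\text{all }g}P_{\rm go}m_gd_g^S(x)-\sum_gv_g^\star\Delta_g(x).$$
Hence $d(x)^\top(x-x^\star)\le-\sum_g(v_g-v_g^\star)\Delta_g(x)$.

The decomposition (2) uses routes of least discomfort at $d^\star$. We may therefore exchange the roles of $x$ and $x^\star$, which gives $d^{\star\top}(x^\star-x)\le\sum_g(v_g-v_g^\star)\Delta_g^\star$. Adding the two inequalities yields
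$$G(x)\le\sum_g(v_g-v_g^\star)\big(\Delta_g^\star-\Delta_g(x)\big).\tag{11}$$

*Step 2: the shadow population.* Give each representative agent of a priced class a shadow Karma $\hat k(t)$. It starts at $k(0)$ and follows (7) on all days, with her own reference level, travel indicators and sensitivities. Let $\hat v_g(t)$ be the paying mass of the shadows. By Lemma V.1(a) or (b), $\hat v(t)\to v^\star$.

We claim that $k(t)-\hat k(t)\in\{0,1,\dots,t\}$. The difference starts at zero and changes by $-1$, $0$ or $1$ each day. When it is zero, admissibility implies that the agent pays only if her shadow does. So it cannot become negative.

As $\sigma$ is non-increasing, it follows that $u_g\ge\hat v_g$. By (6), we have $v_g\ge\hat v_g$ if $\Delta_g(x)>0$, and $v_g=0\le\hat v_g$ if $\Delta_g(x)<0$. In all cases,
$$(v_g-\hat v_g)\Delta_g(x)\ge0.\tag{12}$$

*Step 3: the Lyapunov function.* Set
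$$V(t)=\sum_g\Delta_g^\star m_g\,\mathbb E_g\big[k(t)-\hat k(t)\big].$$
Then $0\le V(t)\le t\max_g\Delta_g^\star$, and
$$V(t)-V(t+1)=\sum_g\Delta_g^\star\big(v_g(t)-\hat v_g(t)\big).\tag{13}$$
On a regular day, every term in (13) is non-negative. On any day, we write $v_g-v_g^\star=(v_g-\hat v_g)+(\hat v_g-v_g^\star)$ in (11) and use (12) to obtain
$$V(t)-V(t+1)\ge G(x(t))-\Lambda\|\hat v(t)-v^\star\|_1.\tag{14}$$

Choose $t_0$ such that $\Lambda\|\hat v(t)-v^\star\|_1\le\gamma/2$ for all $t\ge t_0$. From $t_0$ on, $V$ does not increase on regular days. By (10) and (14), it drops by at least $\gamma/2$ on each irregular day. The total number of irregular days is therefore at most
$$N=\Big\lceil t_0\big(1+2\max_g\Delta_g^\star/\gamma\big)\Big\rceil.\tag{15}$$

After the last irregular day, the terms in (13) are non-negative and summable over $t$. Thus $v(t)-\hat v(t)\to0$, and so $v(t)\to v^\star$. By (11), $G(x(t))\to0$. Since the $\ell_e$ are strictly increasing, $f(t)\to f^\star$. This proves (i).

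*Step 4: the rate.* On every day,
$$G(x(t))\le\Lambda\|u(t)-v^\star\|_1.\tag{16}$$
To see this, consider one term of (11). If $\Delta_g(x)>0$, then $v_g=u_g$. Otherwise $\Delta_g^\star-\Delta_g(x)>0$, and replacing $v_g$ by $u_g\ge v_g$ can only increase the term.

Assume the hypotheses of (ii). By (8), both $t_0$ and $N$ can be chosen in terms of the data listed there. An agent with $k\ge k_{\rm wealthy}$ gains Karma only on irregular days, and then less than one unit. Hence, for all $t$,
$$k(t)\le\max\{k(0),k_{\rm wealthy}+1\}+N,\qquad\mathbb E_g(k(t)-k_{\rm ref})^+\le K+T+2+N.$$
Suppose that the $\tau$ days preceding day $t$ are regular. Applying (8) from day $t-\tau$ gives
$$\|u(t)-v^\star\|_1\le\frac{C_1}{\sqrt\tau},\qquad C_1=\frac{K+2T+4+N}{\sqrt{P_{\rm go}P_{\rm home}}}.\tag{17}$$

Fix an integer $\tau_0>(\Lambda C_1/\gamma)^2$. By (10), (16) and (17), a run of $\tau_0$ regular days continues forever. All irregular days thus precede $t_1=N\tau_0$. For $t>t_1$ we have $v(t)=u(t)$, so $\|v(t)-v^\star\|_1\le C_1/\sqrt{t-t_1}$. Since $\|v(t)-v^\star\|_1\le1$ always, we may take $C=\sqrt2\max\{C_1,\sqrt{t_1}\}$.

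Now assume the derivative condition. On arcs of open routes, the quotient $(\ell_e(z)-\ell_e(f^\star_e))/(z-f_e^\star)$ extends to a continuous positive function on $[0,1]$. It therefore lies between positive constants $c_1$ and $c_2$. All other arcs have $f_e=f_e^\star=0$. Inequality (11) gives
$$c_1\|f-f^\star\|_2^2\le2c_2\|f-f^\star\|_1\,\|v-v^\star\|_1.$$
By equivalence of norms, this completes the proof of (ii).

*Step 5: the Karma law.* Let $t_1$ be any day after the last irregular one. It is deterministic, because the flows are. Apply Lemma V.1(c) conditionally on $(k(t_1),k_{\rm ref})$. Since $k(t_1)-\hat k(t_1)$ is an integer, the agent and her shadow have the same conditional limit law. Dominated convergence gives the first claim of (iii).

Laws that are stationary for the free chain have $u=v^\star$ by Lemma V.1(a). Suppose that each priced class is within total variation distance $\epsilon$ of such a law, with $\Lambda\epsilon<\gamma$. Then $\|u-v^\star\|_1\le\epsilon$, so the day is regular by (10) and (16). A step of the free chain does not increase the distance, and stability follows by induction. ∎

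## Appendix E: Proof of Theorem VI.1

*Upper bound.* Group the $L$ values into pairs. For each pair, create a class that is tolled on the used arcs with the smaller value and rewarded on the used arcs with the larger one. Set $P_{\rm go}m_g=x^\star(F_g\cup S_g)$ and $\alpha_g=x^\star(F_g)/x^\star(F_g\cup S_g)$. A leftover value gives an unpriced class. This scheme supports $x^\star$, so Lemma IV.3 and Theorem V.2 apply.

*Preliminaries for the lower bound.* Fix a list $p$ and consider only its open arcs. All densities below have mean 1. For $z\ge\min_jp_j$, let
$$D(z)=\min\{d^{\star\top}\bar y:\ \bar y\text{ a probability vector},\ p^\top\bar y\le z\}.$$
This function is convex, piecewise linear and non-increasing. At discomforts $d^\star$, a feasible arc $j$ has the optimized cost
$$J_j=s\,d_j^\star+\Phi(k-p_j),\qquad\Phi(k)=T\,D\big((k-k_{\rm ref})/T\big).\tag{18}$$
Feasibility does not depend on the discomforts. The cost on day $t$ differs from $J_j$ by at most $(s+T)\|d(x(t))-d^\star\|_\infty$, uniformly in $k$.

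We will repeatedly use the following consequence. Suppose that $x(t)\to x^\star$, and that on some event a feasible alternative beats arc $j$ in (18) by a positive margin depending only on $s$. Then the probability that this event occurs and $j$ is chosen tends to zero.

**Claim.** *Each list has a set $A$ of at most two numbers with the following property. For every arc $j$ with $d_j^\star\notin A$ and every $\epsilon>0$, there are $\rho$ and $\eta$ such that, whenever $x(t)\to x^\star$, the probability that a traveler with this list takes $j$ has upper limit at most $\epsilon$.*

The claim implies the lower bound. With fewer than $L/2$ classes, some used arc $j$ has $d_j^\star$ outside all the sets $A$. Choose $(\rho_g,\eta_g)$ for each class with $\epsilon<x_j^\star$. Then $x(t)\to x^\star$ would imply $x^\star_j\le\epsilon$, a contradiction.

*Proof of the claim.* Closed arcs are never taken, so let $j$ be open. Let $-\lambda$ be the right derivative of $D$ at 0.

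If $\lambda=0$, then $D(0)$ is the least discomfort of an open arc, and some arc attaining it has a non-positive price. Take $k(0)=k_{\rm ref}=0$. That arc is always feasible and $\Phi$ is constant on $\mathbb R_+$. So $A=\{D(0)\}$ works for any density.

Let $\lambda>0$. By convexity, $\chi_i=d_i^\star+\lambda p_i-D(0)\ge0$ for every open arc $i$. Call $i$ *tight* if $\chi_i=0$. If $\bar y$ attains $D(z)$, then
$$D(z)+\lambda z-D(0)=\chi^\top\bar y+\lambda(z-p^\top\bar y).\tag{19}$$
Thus the left side is non-negative, and it vanishes exactly when $z$ is a convex combination of tight prices. It vanishes at $z=0$ and for small $z>0$. So there are both non-positive and positive tight prices.

Among the tight prices, let $-r$ be the largest non-positive one, $q$ the smallest positive one, and $\bar q$ the largest. Define
$$A=\{D(0)+\lambda r,\ D(0)-\lambda q\}.$$
Take $k(0)=0$ and $k_{\rm ref}=Tr$. Then arc $i$ is feasible exactly when $p_i\le k$.

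Let $W(k)$ be $T$ times the left side of (19) at $z=(k-k_{\rm ref})/T$. It vanishes on $[0,H]$, where $H=T(r+\bar q)$. Beyond $H$, its slope is at least some $\omega>0$. Up to a term independent of $i$,
$$J_i=(s-1)d_i^\star+\chi_i+W(k-p_i).\tag{20}$$

First, suppose that $d_j^\star>D(0)+\lambda r$. Let $i$ be a tight arc of price $-r$, which is always feasible. Then
$$J_j-J_i\ge(s-1)(d_j^\star-d_i^\star).$$
This follows from (18) if $p_j\ge-r$, because $\Phi$ is non-increasing. It follows from (20) if $p_j<-r$, because $W$ is non-decreasing on $\mathbb R_+$. Any density with $\mathbb P(s>1)\ge1-\epsilon$ now proves the claim.

Second, in all remaining cases, $j$ is either not tight or tight with $p_j>q$. Choose $\zeta\in(0,\omega q/2]$ smaller than every positive $\chi_i$. Take a density on $[1-\delta,1+\delta]$ with $\mathbb P(s<1)\ge1-\epsilon$. For small $\delta$ and all large $t$, every traveler minimizes $\chi_i+W(k-p_i)$ over the feasible arcs to within $\zeta$. There are two possibilities.

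- If $k>H+\bar q$, comparison with a tight arc of price $\bar q$ gives $k^+\le k-\bar q+\zeta/\omega\le k-\bar q/2$.
- If $k\le H+\bar q$, some feasible tight arc leads into $[0,H]$. One of price $\bar q$ does so if $k\ge\bar q$, and one of price $-r$ does so otherwise. The chosen arc is therefore tight, and $k^+\le H+q/2$.

With probability tending to one, the agent thus has $k\le H+q$ and takes only tight arcs. This settles the case in which $j$ is not tight.

If $j$ is tight and feasible with $p_j>q$, then a tight arc $i$ of price $q$ is feasible too, and $W(k-q)=0$. By (20), $J_j-J_i\ge(1-s)\lambda(p_j-q)$, which is positive for $s<1$. This proves the claim. ∎

## Appendix F: Proof of Theorem VI.2

Let $\varepsilon<1/2$. Suppose that a list $p$ admits, for every $\eta$, an equilibrium sequence converging to $x^\star$. We use (18) and the observation following it, and we always take $k(0)=0$.

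*The form of the prices.* On late days all arcs are used and $d_1<d_2<d_3$. An arc that is slower and no cheaper than another is never used, so the prices are finite and $p_1>p_2>p_3$. In particular, $p_3\le0$. We also have $p_1>0$, since otherwise agents with $k_{\rm ref}=0$ would eventually use only arc 1.

On late days, a traveler with $k\ge k_{\rm ref}+(T+1)p_1$ takes arc 1. For a fixed $k_{\rm ref}$, Karma is therefore bounded, and with probability tending to one
$$k(t)\le k_{\rm ref}+(T+1)p_1-p_3.\tag{21}$$
Mean Karma changes by $-p^\top x(t)$ per day, so $p^\top x^\star=0$. Rescale Karma so that $p_1-p_2=1$, and put $h=p_2-p_3>0$. Then
$$p_1=\frac{1+\varepsilon}2+\varepsilon h\ge\frac12.$$

*Case $h<1/2$.* Here $p_2<0$. Take $k_{\rm ref}=0$. The function $D$ has slope $-1$ on $[p_2,p_1]$ and is constant afterwards, so $\Phi$ is 1-Lipschitz on $\mathbb R_+$. Arc 2 is always feasible, and $J_3-J_2\ge s-h\ge1/2-h>0$. Hence $x_3(t)\to0$, a contradiction.

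*Case $h\ge1/2$.* Take $k_{\rm ref}=-Tp_3$, so that arc $j$ is feasible exactly when $p_j\le k$. Let
$$\lambda=\max\Big\{\frac1h,\ \frac2{1+h}\Big\}.$$
The function $\Phi$ is $\lambda$-Lipschitz on $\mathbb R_+$ and has slope $-\lambda$ on $[0,Th]$. This interval contains $[0,1+h]$, because $T\ge3$.

If $k<p_1$, every feasible choice leads into $[0,1+h]$. Then either arc 3 is the only feasible arc, or $J_2-J_3=\lambda h-s\ge1-s$. Writing $\psi(t)=\mathbb P(k(t)<p_1)$ and using $x_3(t)\to P_{\rm go}\varepsilon$, we obtain
$$\limsup_{t\to\infty}\psi(t)\le\frac{\varepsilon}{\mathbb P(s<1)}.\tag{22}$$
If instead $k\ge p_1$, then
$$J_2-J_1\ge s-\lambda,\qquad J_3-J_1\ge2s-\lambda(1+h).\tag{23}$$

Suppose that $h>3$. Then $\lambda<1/2$, so by (23) arc 2 is asymptotically used only by agents with $k<p_1$. Thus $\limsup\psi(t)\ge(1-\varepsilon)/2$, which contradicts (22) for small $\varepsilon$.

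Suppose finally that $1/2\le h\le3$. Then $\lambda\le2$ and $\lambda(1+h)\le3$. By (23), a traveler with $s>2$ strictly prefers arc 1 whenever she can afford it. The bound (21) equals $(T+1)(1+h)\le4(T+1)$. Since $p_1\ge1/2$, a run of $N=8(T+1)$ days of travel with $s>2$ brings her Karma below $p_1$ at some point, up to an event of vanishing probability. Therefore
$$\liminf_{t\to\infty}\sum_{i=0}^N\psi(t+i)\ge\big(P_{\rm go}\,\mathbb P(s>2)\big)^N.$$
This also contradicts (22) for small $\varepsilon$. In both subcases, the required bound on $\varepsilon$ depends only on $\rho$, $T$ and $P_{\rm go}$. ∎

## References

[1] M. Salazar, D. Paccagnan, A. Agazzi, and W. P. M. H. Heemels, "Urgency-aware optimal routing in repeated games through artificial currencies," *European Journal of Control*, vol. 62, pp. 22–32, 2021. Numbering follows arXiv:2011.11595.

[2] A. Censi, S. Bolognani, J. G. Zilly, S. S. Mousavi, and E. Frazzoli, "Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games," in *Proc. IEEE Int. Conf. on Intelligent Transportation Systems*, 2019.

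[3] E. Elokda, S. Bolognani, A. Censi, F. Dörfler, and E. Frazzoli, "A self-contained karma economy for the dynamic allocation of common resources," arXiv:2207.00495.

[4] L. Pedroso, W. P. M. H. Heemels, and M. Salazar, "Urgency-aware routing in single origin-destination itineraries through artificial currencies," in *Proc. IEEE Conf. on Decision and Control*, 2023. arXiv:2303.16945.

[5] D. van de Sanden, M. Schoukens, and M. Salazar, "A data-driven pricing scheme for optimal routing through artificial currencies," arXiv:2211.14793.

[6] L. Pedroso, A. Agazzi, W. P. M. H. Heemels, and M. Salazar, "Fair artificial currency incentives in repeated weighted congestion games: Equity vs. equality," arXiv:2403.03999.

[7] L. Pedroso, A. Agazzi, W. P. M. H. Heemels, and M. Salazar, "Token economy for fair and efficient dynamic resource allocation in congestion games," preprint, 2026 (cited from memory).

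[8] A. C. Kaporis and P. G. Spirakis, "The price of optimum in Stackelberg games on arbitrary single commodity networks and latency functions," in *Proc. ACM SPAA*, 2006.

[9] M. Hoffmann et al., "Wardropian cycles make traffic assignment both optimal and fair by eliminating price-of-anarchy with cyclical user equilibrium for compliant connected autonomous vehicles," arXiv:2507.19675.

[10] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[11] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[12] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[13] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, 2014.

[14] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Transactions on Information Theory*, vol. 39, 1993.
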